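# Worst Case Filter Design Can Require Order $\log^k(1/\epsilon)$ for Every $k$

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many states a stable, linear, time-invariant filter needs to come within $\epsilon$ of the optimal worst case $\mathcal H_\infty$ cost under constant real parametric uncertainty. For every integer $k\ge1$ we construct a fixed plant for which the least order is $\Theta(\log^{k+1}(1/\epsilon))$. It has one state, one repeated real parameter, one estimated signal and $6k$ measurements, and it satisfies the assumptions of Sun and Packard. Hence no choice of poles gives filters of order $n$ an excess cost $\exp(-cn^\alpha)$ with one exponent $\alpha>0$ for all plants. The same orders occur for sets of seven plants with a matrix filter, and for plants with rational coefficients and two parameters. The examples are specially constructed, and their dimensions grow with $k$.**

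## I. Introduction

Sun and Packard [11] treat worst case filter design as a convex problem in the filter, and prove that finite impulse response (FIR) filters approach its infimum. A related basis function method for integral quadratic constraints is given in [10]. The number of taps in the proof of [11, Theorem 6] looks logarithmic in $1/\epsilon$, but its constants depend on a suboptimal filter, and so on $\epsilon$. Estimates for other bases, such as [3], likewise depend on the function being approximated. This leaves open how fast convergence can be made by choosing the poles freely.

For a single known plant, a filter of the plant's order suffices at every accuracy [4]. Megretski showed that the optimum need not be rational in mixed $\mathcal H_2/\mathcal H_\infty$ control [7] or in structured $\mathcal H_\infty$ model matching [8]. Non-rationality alone costs little. By Newman's theorem [9], degree $\Theta(\log^2(1/\epsilon))$ approximates a corner such as $|x|$. One might therefore expect that order to suffice for every fixed plant satisfying the assumptions of [11]. We know of no earlier example that excludes this.

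We show that no fixed power of the logarithm suffices, and that every integer power from two upward is the exact order for some plant. The starting point is classical: where the modulus of an outer function jumps, its phase winds logarithmically. We use the sign changes caused by this winding as the jumps of the next function. Each repetition multiplies the number of singularities visible at resolution $\epsilon$ by about $\log(1/\epsilon)$.

The main task is to enforce this nonlinear recursion with finitely many convex norm constraints, and to do so stably enough that every near-optimal filter follows it.

Section II states the problem and section III constructs the plant. Section IV proves matching bounds on the order. Section V gives two further examples, and section VI concludes.

As in [11], $z$ is the unit delay, so $\mathcal H_\infty$ consists of bounded analytic functions in the unit disk, and $\mathcal{RH}_\infty$ is its real-rational part. We identify $\theta$ with $e^{i\theta}$. The norms $\|\cdot\|_p$ use normalized measure on the circle, and $|\cdot|$ denotes Euclidean norm or arc length. The conjugate function of $f$ is $\tilde f$. Outer functions are taken positive at $0$; see [5] for their basic properties. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $k$.

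## II. Problem formulation

Let $R(\Delta)$ and $V(\Delta)$ map the disturbance to the $n_z$ estimated signals and the $n_y$ measurements. They are given by a well-posed linear fractional transformation (LFT) in $\Delta=\operatorname{diag}(\delta_1I,\dots,\delta_sI)$, with constant $\delta_l\in[-1,1]$. Define

$$J(F):=\max_\Delta\|R(\Delta)-FV(\Delta)\|_\infty,\qquad \Lambda:=\inf_{F\in\mathcal{RH}_\infty}J(F).\tag{1}$$

The assumptions of [11] are:

1) $R(\Delta)$ and $V(\Delta)$ are stable, with uniformly bounded norms.
2) For some $\Delta$, the least singular value of $V(\Delta)$ is bounded away from zero on the circle.

In all our examples, 2) holds with a constant $V(\Delta)$ of full row rank.

The *order* of $F$ is the least size of $A$ in a realization $F=D+zC(I-zA)^{-1}B$. Let $n(\epsilon)$ be the least order of an $F\in\mathcal{RH}_\infty$ with $J(F)\le\Lambda+\epsilon$. Let $\Lambda_n$ be the infimum in (1) over filters of order at most $n$.

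When $n_z=1$, we specify plants by inequalities on the circle:

$$\sum_l\alpha_l\,|r_l(z)-F(z)v_l(z)|^2\le\alpha_0.\tag{2}$$

Here the $\alpha$'s are positive constants, the $r_l$ are real polynomials, and the $v_l$ are columns of real polynomials. Inequality (2) stands for the plant whose $l$-th columns are $\sqrt{\alpha_l/\alpha_0}\,r_l$ and $\sqrt{\alpha_l/\alpha_0}\,v_l$, padded with zero columns as needed. Its cost is at most $1+\epsilon$ exactly when (2) holds with right side $(1+\epsilon)^2\alpha_0$.

*Lemma 1:* Let $(R_m,V_m)$, $1\le m\le M$, be plants of equal size that are polynomial in $z$. There is a well-posed LFT with one repeated real parameter that contains them and has the same worst case cost for every $F$. If their coefficients are rational functions of a further parameter $\tau\in[-1,1]$, with no poles there, two parameters suffice. If all data are rational numbers, so are the coefficients of the LFT.

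*Proof:* Let $\ell_m$ be the Lagrange polynomials of $M$ distinct rational nodes in $[-1,1]$. Put

$$(R,V)(\delta)=\sum_m\frac{\ell_m(\delta)^2}{\sum_l\ell_l(\delta)^2}\,(R_m,V_m).$$

The denominator is positive because $\sum_l\ell_l=1$. This family consists of convex combinations of the given plants and contains each of them, so the cost is unchanged.

A scalar rational function without poles in $[-1,1]$ has a well-posed LFT in companion form. Series and parallel connections preserve well-posedness and rational coefficients. ■

## III. A plant with nested singularities

### A. Sign patterns

Start with $u_0(\theta)=\cos\theta$ and $\Sigma_1=\{\pm\pi/2\}$. For $j\ge1$ define

$$\sigma_j=\operatorname{sgn}u_{j-1},\qquad \psi_j=(\ln2)\,\tilde\sigma_j,\qquad u_j=\tfrac12|u_{j-1}|\cos\psi_j,\tag{3}$$

$$\Sigma_{j+1}=\Sigma_j\cup\{\theta\notin\Sigma_j:\cos\psi_j(\theta)=0\}.$$

Each $u_j$ is even, and $|u_j|\le1$. A *gap* of $\Sigma_j$ is a component of its complement in the circle. Let $\rho_j(\theta)$ be the arc distance from $\theta$ to $\Sigma_j$, and let $N_j(t)$ count the gaps of length at least $t$.

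*Lemma 2:* For each $j$, with constants depending only on $j$:

(a) $\Sigma_j$ is closed and countable, and $\sigma_j$ is constant, equal to $\pm1$, on each gap. At each endpoint, a gap $I$ meets a gap $I'$ of the opposite sign, with $|I'|\asymp|I|$.

(b) $|u_{j-1}|\asymp\rho_j$ outside $\Sigma_j$.

(c) $N_j(t)\asymp\log^{j-1}(1/t)$ for small $t$.

(d) $\int\rho_j^{-1/2}d\theta<\infty$, and $\int(t+\rho_j)^{-1}d\theta\lesssim\log^j(1/t)$ for small $t$.

The proof is in the appendix. By (d) and Chebyshev's inequality,

$$|\{\rho_j<t\}|\lesssim t^{1/2}.\tag{4}$$

### B. Outer functions and constraints

Let $a_j^*,b_j^*,c_j^*$ be the outer functions with boundary moduli

$$\begin{aligned}
16|a_j^*|^2&=5|u_{j-1}|+3u_{j-1},\\
16|b_j^*|^2&=5|u_{j-1}|-3u_{j-1},\\
8|c_j^*|^2&=8-5|u_{j-1}|.
\end{aligned}\tag{5}$$

A star marks a target value, never an adjoint. By Lemma 2, $|a_j^*|\asymp|b_j^*|\asymp\rho_j^{1/2}$. Thus all three functions exist and have integrable reciprocals. Their moduli are even, so their Taylor coefficients are real.

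Almost everywhere on the circle, (5) gives

$$|a_j^*|^2+|b_j^*|^2+|c_j^*|^2=1,\qquad |a_j^*b_j^*|=\tfrac14|u_{j-1}|,\qquad \frac{a_j^*}{b_j^*}=2^{\sigma_j}e^{i\psi_j}.$$

The last identity holds because the quotient is outer with modulus $2^{\sigma_j}$. Consequently

$$2\operatorname{Re}\big(a_j^*\overline{b_j^*}\big)=u_j,\qquad |a_j^*\pm b_j^*|^2+|c_j^*|^2=1\pm u_j.\tag{6}$$

So both $u_j$ and $-u_j$ are, up to a constant, values of convex quadratic forms at the targets. This is what allows the next stage to use them.

Fix $k\ge1$. The filter $F$ is a row with $6k$ entries: the *main entries* $a_j,b_j,c_j$ for $1\le j\le k$, and an auxiliary entry $x^\circ$ for each main entry $x$. Put

$$p_0^\pm=\tfrac12|1\pm z|^2,\qquad p_j^\pm=|a_j\pm b_j|^2+|c_j|^2.$$

For $1\le j\le k$ impose

$$8|c_j|^2+5p_{j-1}^\pm\le13\quad\text{(both signs)},\tag{7}$$

$$\begin{aligned}
16|a_j|^2+8|c_j|^2+3p_{j-1}^-&\le11,\\
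16|b_j|^2+8|c_j|^2+3p_{j-1}^+&\le11,
\end{aligned}\tag{8}$$

$$|1+x^*(0)-x+zx^\circ|^2\le1,\qquad x\in\{a_j,b_j,c_j\}.\tag{9}$$

Finally impose

$$|F|^2\le5k.\tag{10}$$

These are $7k+1$ inequalities of the form (2), each with at most $6k$ terms. Let $\mathcal P_k$ be the uncertain plant obtained from them by Lemma 1.

In each inequality, at most one term has data depending on $z$, and that dependence has degree one. Place this term in the first column. Then $\mathcal P_k$ has a single state, the delayed first component of the disturbance. Assumption 1) is clear. Assumption 2) holds because (10) is the plant $R=0$, $V=(5k)^{-1/2}I$.

Let $F^*\in\mathcal H_\infty$ have main entries $x^*$ and auxiliary entries $(x^*-x^*(0))/z$. By (5) and (6), it satisfies (7), and it satisfies (8) and (9) with equality. Each triple of main entries has norm one, so each triple of auxiliary entries has norm at most two. This gives (10). Hence

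$$J(F^*)\le1.\tag{11}$$

## IV. Bounds on the filter order

### A. Near-optimal filters follow the recursion

An outer function has the largest value at $0$ among analytic functions of no larger modulus. We need a quantitative form of this fact.

*Lemma 3:* Let $x^*$ be outer, with $|x^*|\le1$ and $\|1/x^*\|_1<\infty$. Suppose $x\in\mathcal H_\infty$, $0<\eta\le1$, and

$$\big\|(|x|^2-|x^*|^2)_+\big\|_1\le\eta.$$

Then $\operatorname{Re}x(0)\le x^*(0)+C\eta^{1/3}$. If also $\operatorname{Re}x(0)\ge x^*(0)-\eta$, then $\|x-x^*\|_2\le C\eta^{1/6}$. The constant $C$ depends only on $x^*$.

*Proof:* Put $t=\eta^{1/3}$, and let $W$ be outer with $|W|=\max(|x^*|,t)$. Then

$$0\le\ln\frac{W(0)}{x^*(0)}=\Big\|\ln_+\frac t{|x^*|}\Big\|_1\le t\|1/x^*\|_1,\qquad \|x/W\|_2^2\le1+\frac\eta{t^2}=1+t.$$

The first claim follows from $|x(0)|\le W(0)\|x/W\|_2$.

Under the additional hypothesis, $\operatorname{Re}x(0)/W(0)\ge1-O(t)$. Therefore

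$$\|x/W-1\|_2^2=\|x/W\|_2^2-2\operatorname{Re}\frac{x(0)}{W(0)}+1=O(t).$$

Since $|W|\le1$, we get $\|x-W\|_2=O(t^{1/2})$. The same bound applies to $x^*$ in place of $x$, and the triangle inequality gives the second claim. ■

Call a quantity *negligible* if it is $O(\epsilon^\beta)$ as $\epsilon\to0$, where $\beta>0$ and the implied constant depend only on $k$.

*Lemma 4:* If $F\in\mathcal{RH}_\infty$ has $J(F)\le1+\epsilon$ on $\mathcal P_k$, then $\|x-x^*\|_2$ is negligible for every main entry $x$.

*Proof:* Apply the maximum principle at $z=0$ to the plant (9). This gives $x(0)\ge x^*(0)-\epsilon$ for every main entry.

Proceed by induction on $j$. Suppose that

$$e:=\max_\pm|p_{j-1}^\pm-(1\pm u_{j-1})|$$

has negligible $L^1$ norm. For $j=1$ it is zero. At each frequency, use (7) with the sign of $u_{j-1}$ to obtain

$$8(|c_j|^2-|c_j^*|^2)\le5e+O(\epsilon).$$

By Lemma 3, $\|c_j-c_j^*\|_2$ is negligible. Next, (8) gives, for $x=a_j$ and $x=b_j$,

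$$16(|x|^2-|x^*|^2)\le8\big||c_j|^2-|c_j^*|^2\big|+3e+O(\epsilon).$$

The right side has negligible $L^1$ norm, so Lemma 3 applies to these entries too. By (6), $\|p_j^\pm-(1\pm u_j)\|_1$ is then negligible, which continues the induction. ■

### B. A lower bound

Gonchar [6] bounded the ability of a rational function to separate two sets in terms of their condenser capacity. We use this idea in a direct length–area form; see [1] for the method.

*Lemma 5:* Let $\eta>0$ be sufficiently small. If a rational function $h$ satisfies $|h-4^{\sigma_k}|\le\eta$ on the circle outside a set $E$ with $|E|\le\eta$, then

$$\deg h\gtrsim\log^{k+1}(1/\eta).$$

*Proof:* Put $g=(h-4)/(h-\frac14)$ and $L=\ln(1/\eta)$. On the cylinder $\mathbb C/2\pi\mathbb Z$, let $v(\zeta)$ be $\ln|g(e^{i\zeta})|$ truncated to $[-L,L]$. This function is locally Lipschitz, and $v=-L\sigma_k$ at real points outside $E\cup\Sigma_k$.

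The function $g$ takes almost every value $\deg h$ times. Changing variables gives

$$\iint|\nabla v|^2\,dA=\deg h\iint_{\eta<|w|<1/\eta}\frac{dA(w)}{|w|^2}=4\pi L\deg h.\tag{12}$$

For each gap of $\Sigma_k$ of length at least $\eta^{1/4}$, take the disk of radius $\eta^{1/3}$ about its left endpoint. For small $\eta$ these disks are disjoint. By Lemma 2(a), $\sigma_k$ takes opposite constant values on the two real radii of each disk.

Fix such a disk, with center $\theta_0$. Call $s\in[\eta^{1/2},\eta^{1/3}]$ good if both $\theta_0\pm s$ lie outside $E$. On a circle of good radius $s$ about $\theta_0$, the variation of $v$ is at least $4L$. By Cauchy–Schwarz, the integral of $|\nabla v|^2$ along that circle is at least $8L^2/(\pi s)$.

The remaining radii have total length at most $\eta$. Hence

$$\int_{\text{good}}\frac{ds}s\ge\frac L6-\eta^{1/2}\ge\frac L7.$$

Each disk therefore contributes at least $8L^3/(7\pi)$ to (12). By Lemma 2(c), there are $\gtrsim L^{k-1}$ disks. Thus $L\deg h\gtrsim L^{k+2}$. ■

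*Theorem 6:* For sufficiently small $\epsilon$, every $F\in\mathcal{RH}_\infty$ with $J(F)\le1+\epsilon$ on $\mathcal P_k$ has order $\gtrsim\log^{k+1}(1/\epsilon)$. In particular, $J(F)>1$ for all $F\in\mathcal{RH}_\infty$.

*Proof:* By Lemma 4, the $L^2$ errors in $a_k$ and $b_k$ are at most some $t=C\epsilon^\beta$. Outside a set of length $O(t)$, both pointwise errors are at most $t^{1/2}$. By (4), outside a further set of length $O(t^{1/4})$ we have $\rho_k\ge t^{1/2}$, and hence $|a_k^*|,|b_k^*|\gtrsim t^{1/4}$. On the remaining set,

$$|a_k/b_k|^2=4^{\sigma_k}+O(t^{1/4}).$$

If $F$ has order $n$, its entries have the common denominator $\det(I-zA)$ and numerators of degree at most $n$. So $q=a_k/b_k$ has degree at most $n$. The function $h(z)=q(z)q(1/z)$ has degree at most $2n$ and equals $|q|^2$ on the circle. Apply Lemma 5 with $\eta$ a constant multiple of $t^{1/4}$.

A filter with $J(F)\le1$ would obey this order bound for every small $\epsilon$, which is impossible. ■

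### C. A matching upper bound

For $0<r\le1/4$ and $\theta\notin\Sigma_k$, let $D_r(\theta)$ be the open disk with center $e^{i\theta}$ and radius $r\rho_k(\theta)$. Its intersection with the circle lies in one gap.

Call a function on the circle *tame* if there are $r$ and $C$ with the following property. For every $\theta\notin\Sigma_k$, the function agrees almost everywhere on this arc with a function that is analytic in $D_r(\theta)$ and bounded there by $C\rho_k(\theta)^{-C}$.

Sums and products of tame functions are tame. So are complex conjugates, by reflection in the circle after halving $r$. The functions $z$ and $\sigma_1,\dots,\sigma_k$ are tame.

*Lemma 7:* Let $x$ be a bounded outer function with real coefficients and $\|1/x\|_1<\infty$. If $|x|^2$ is tame, then so is $x$. Consequently, all entries of $F^*$ are tame.

*Proof:* Let $H$ continue $|x|^2$ to $D_r(\theta)$. In the part of $D_r(\theta)$ outside the unit circle, extend $x$ by $H(z)/x(1/z)$.

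Since $x$ is outer, $1/x$ belongs to the Hardy space $\mathcal H_1$. The interior and exterior pieces therefore converge, locally in $L^1$, to the same boundary function on the arc. By Morera's theorem they form one analytic function. The integral of its modulus over $D_r(\theta)$ is $\lesssim1+\sup|H|$. The area mean value inequality gives the required bound on $D_{r/2}(\theta)$.

Now $u_0$ is tame. If $u_{j-1}$ is tame and $j\le k$, then so is $|u_{j-1}|=\sigma_ju_{j-1}$. By (5) and the first part, $a_j^*,b_j^*,c_j^*$ are tame. By (6), so is $u_j$. This proves the claim for the main entries, and the auxiliary entries follow. ■

The next lemma is Runge's argument on a contour adapted to $\Sigma_k$.

*Lemma 8:* Let $f\in\mathcal H_\infty$ be tame, with real coefficients. For small $\epsilon$, the function $f((1-2\epsilon)z)$ is within $\epsilon$ in $\mathcal H_\infty$ norm of an element of $\mathcal{RH}_\infty$ of order $O(\log^{k+1}(1/\epsilon))$. The constant depends on $f$.

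*Proof:* By boundary uniqueness, the local continuations agree with $f$ inside the unit disk. Any nonempty intersection of two disks $D_r(\theta)$ is convex and meets the open unit disk. Hence $f$ extends to one analytic function on the union of the unit disk and all the $D_r(\theta)$.

This union contains the Lipschitz curve

$$\Gamma:\quad w(\theta)=\big(1-\epsilon+r\rho_k(\theta)\big)e^{i\theta}$$

and its interior. Where $|w(\theta)|\ge1$, we have $\rho_k(\theta)\ge\epsilon$. Thus $|f|\lesssim\epsilon^{-C}$ on $\Gamma$.

The distance from $w(\theta)$ to the disk $|z|\le1-2\epsilon$ is $\epsilon+r\rho_k(\theta)$, a 1-Lipschitz function of $\theta$. Divide $\Gamma$ into arcs on each of which $\int d\theta/(\epsilon+r\rho_k)$ is at most a small absolute constant. Each arc then has diameter at most half its distance from that disk. By Lemma 2(d), $O(\log^k(1/\epsilon))$ arcs suffice.

Choose a point $w_0$ on each arc. In Cauchy's integral for $f(z)$, replace the kernel $1/(w-z)$ on that arc by

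$$\sum_{l=0}^{P-1}\frac{(w_0-w)^l}{(w_0-z)^{l+1}}.$$

For $|z|\le1-2\epsilon$, the error in the kernel is at most $2^{-P}/\epsilon$. So $P=O(\log(1/\epsilon))$ makes the total error at most $\epsilon$.

The resulting rational function $g$ has one pole of order at most $P$ per arc, and no pole in $|z|\le1-2\epsilon$. Averaging $g(z)$ with $\overline{g(\bar z)}$ makes its coefficients real, preserves the error bound, and at most doubles its degree. Finally, replace $z$ by $(1-2\epsilon)z$. ■

The two bounds together give the main result.

*Theorem 9:* For every $k\ge1$, the plant $\mathcal P_k$ has one state, one repeated real parameter, $n_z=1$ and $n_y=6k$, and satisfies assumptions 1) and 2). Its optimal cost is $\Lambda=1$, and

$$n(\epsilon)\asymp\log^{k+1}(1/\epsilon)\qquad(\epsilon\to0).\tag{13}$$

Equivalently, there are $c_k,C_k>0$ such that, for all large $n$,

$$\exp\big(-C_kn^{1/(k+1)}\big)\le\Lambda_n-\Lambda\le\exp\big(-c_kn^{1/(k+1)}\big).$$

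*Proof:* By (11) and the maximum principle, $|R-F^*V|\le1$ throughout the unit disk, for every parameter value. Since $R$ and $V$ are affine in $z$ and $F^*$ is bounded, $F^*((1-2\epsilon)z)$ has cost at most $1+O(\epsilon)$.

Apply Lemmas 7 and 8 to its $6k$ entries. This gives a filter in $\mathcal{RH}_\infty$ of order $O(\log^{k+1}(1/\epsilon))$ and cost at most $1+O(\epsilon)$. Theorem 6 supplies $\Lambda\ge1$ and the lower bound on the order. ■

*Remark 10:* Suppose the first $K$ basis functions in the method of [11] have a joint realization with $O(K)$ states, as FIR, Laguerre and Kautz bases do. On $\mathcal P_k$, accuracy $\epsilon$ then requires $K\gtrsim\log^{k+1}(1/\epsilon)$. This holds even if the poles are optimized for the plant and for $\epsilon$. Sampling the uncertainty is not the obstacle, since $7k+1$ parameter values give the exact cost.

## V. Further examples

The plant $\mathcal P_k$ uses a growing number of parameter values, and it contains the real constants $x^*(0)$. Each feature can be removed separately.

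### A. Seven plants

*Theorem 11:* For every $k\ge1$, there is a set of seven plants, affine in $z$ and satisfying assumptions 1) and 2), for which (13) holds. Here $n_z=O(k)$ and $n_y=O(k^2)$.

*Proof:* Let $(R_m,V_m)$, $1\le m\le M=7k+1$, be the plants (7)–(10), and put $\mu=(5k)^{-1/2}$.

We use the classical five subspace construction [2]. In $\mathbb R^M\oplus\mathbb R^M$, take the two summands and the graphs of $I$, of $\operatorname{diag}(1,\dots,M)$, and of the cyclic shift. Let $\Pi_1,\dots,\Pi_5$ be the orthogonal projections onto them.

A complex matrix $X$ preserving all five complexified subspaces has the form $Y\oplus Y$, where $Y$ commutes with the diagonal matrix and the shift. So $X$ is scalar. By finite dimensionality, every complex $2M\times2M$ matrix $X$ satisfies

$$\|X-X_{11}I\|\lesssim\max_l\|(I-\Pi_l)X\Pi_l\|.\tag{14}$$

Take a filter $\mathbf F=[\mathbf F_1,\dots,\mathbf F_{6k}]$ with blocks of size $2M\times2M$. With $E_{mm}$ the diagonal matrix units, define seven plants by their error matrices:

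$$\big[\,I-\Pi_l,\ \ \mu\mathbf F(I_{6k}\otimes\Pi_l)\,\big]\quad(1\le l\le5),$$

$$\sum_{m=1}^MR_m\otimes E_{mm}-\mathbf F\sum_{m=1}^MV_m\otimes E_{mm},\qquad\qquad\mu\mathbf F.$$

The last plant gives assumption 2), and the first makes every cost at least one. The filter $F\otimes I$ has cost $\max(1,J(F))$, and its order is at most $2M$ times that of $F$. Thus the infimum is one, and the upper bound in (13) holds.

Conversely, let $\mathbf F$ have cost at most $1+\epsilon$. Multiplying the $l$-th error matrix on the left by $I-\Pi_l$ gives

$$\mu^2\|(I-\Pi_l)\mathbf F_r\Pi_l\|_\infty^2\le2\epsilon+\epsilon^2.$$

By (14), $\mathbf F$ is within $O(\sqrt\epsilon)$ of $F\otimes I$, where $F$ lists the $(1,1)$ entries of the blocks. The sixth plant then gives $J(F)\le1+O(\sqrt\epsilon)$. The order of $F$ is at most that of $\mathbf F$, so Theorem 6 gives the lower bound. ■

### B. Rational coefficients

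*Theorem 12:* For every $k\ge1$, there is an LFT whose coefficients are rational numbers, with two repeated real parameters, $n_z=1$ and $n_y=4k$, that satisfies assumptions 1) and 2) and for which (13) holds.

*Proof:* The main entries are now $A_j,B_j$, each with an auxiliary entry. Their targets are

$$A_j^*=a_j^*/b_j^*,\qquad B_j^*=1/A_j^*,$$

and the auxiliary targets are defined as before. Set $A_0=2z$, $B_0=1/(2z)$, $\psi_0=\theta$, and

$$q_j(\nu)=2|A_j-B_j|^2+\big|A_j+B_j+\tfrac85\nu\big|^2.$$

For $j=0$, multiplying by $z$ inside each modulus makes the data polynomial. Since $A_j^*=2^{\sigma_j}e^{i\psi_j}$, at the targets we have

$$q_j(\nu)=\tfrac{59}4+\tfrac{164}{25}\nu^2-4(\cos\psi_j-\nu)^2.\tag{15}$$

This identity also holds for $j=0$.

For $1\le j\le k$, $0\le\nu\le1$ and $\lambda=(1+3\nu)/2$, impose

$$\begin{aligned}
\nu^2|A_j|^2+q_{j-1}(-\nu)&\le\tfrac{59}4+\tfrac{681}{100}\nu^2,\\
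\nu^2|B_j|^2+q_{j-1}(\nu)&\le\tfrac{59}4+\tfrac{681}{100}\nu^2,
\end{aligned}\tag{16}$$

$$\big|4-\lambda^{-1}(A_j-zA_j^\circ)\big|^2+\big|4-\lambda(B_j-zB_j^\circ)\big|^2\le18,\tag{17}$$

$$|A_j|^2\le4,\qquad|B_j|^2\le4,\qquad|F|^2\le22k.\tag{18}$$

To obtain the form (2), substitute $\nu=(1-\tau^2)/(1+\tau^2)$, with $\tau\in[-1,1]$, and add $\frac{681}{100}\big(2\tau/(1+\tau^2)\big)^2$ to both sides of (16). Every positive rational is a sum of four rational squares. Splitting each term into four therefore makes all coefficients rational. Lemma 1 gives the LFT, and the last inequality in (18) gives assumption 2).

*The targets are feasible.* By (15), the second line of (16) reads

$$\nu^2\big(|B_j^*|^2-\tfrac14\big)\le4(\cos\psi_{j-1}-\nu)^2.$$

If $\cos\psi_{j-1}>0$, the left side is zero. If $\cos\psi_{j-1}<0$, it is $15\nu^2/4$, while the right side is at least $4\nu^2$. The first line is symmetric.

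For (17), put $\xi=A_j^*(0)/\lambda\in[1/4,4]$ and $S=\xi+1/\xi$. The left side minus $18$ is $(S-2)(S-6)\le0$. Finally, (18) holds because $|A_j^*|,|B_j^*|\le2$ and $|A_j^*|^2+|B_j^*|^2=17/4$.

The targets have squared moduli $4^{\pm\sigma_j}$, so they are tame by Lemma 7. As in Theorem 9, order $O(\log^{k+1}(1/\epsilon))$ achieves cost $1+\epsilon$.

*Filters of cost at most $1+\epsilon$ are close to the targets.* Suppose the $L^2$ errors at stage $j-1$ are negligible. Let $e(\theta)$ be the largest error in (15) at that stage over $|\nu|\le1$. Then $\|e\|_1$ is negligible.

At each frequency, use (16) with

$$\nu=|\cos\psi_{j-1}|\ge|u_{j-1}|\gtrsim\rho_j.$$

Together with (18), this gives, for $x=A_j$ and $x=B_j$,

$$(|x|^2-|x^*|^2)_+\lesssim\min\big(1,(e+\epsilon)/\rho_j^2\big).$$

By (4), the integral of the right side is $\lesssim t^{1/2}+(\|e\|_1+\epsilon)/t^2$. This is negligible for $t=(\|e\|_1+\epsilon)^{1/4}$. The first part of Lemma 3, applied to $x/2$ and $x^*/2$, shows that $(x(0)-x^*(0))_+$ is negligible.

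Now evaluate (17) at $z=0$ with $\lambda=A_j^*(0)\in[1/2,2]$. The maximum principle and Cauchy–Schwarz give

$$\frac{A_j(0)}{A_j^*(0)}+\frac{B_j(0)}{B_j^*(0)}\ge2-6\epsilon.$$

Hence both differences $|x(0)-x^*(0)|$ are negligible. The second part of Lemma 3 completes the induction.

By Chebyshev's inequality, Lemma 5 now applies to $h(z)=A_k(z)A_k(1/z)$ with negligible $\eta$. As in Theorem 6, this gives the lower bound on the order and $\Lambda\ge1$. ■

## VI. Conclusion

Under the assumptions of [11], the least order of an $\epsilon$-optimal filter can grow as any integer power of $\log(1/\epsilon)$ from the second upward. The exponent cannot be bounded in terms of the plant order and the number of parameters. Nor can it be bounded in terms of the number of plants.

The results are asymptotic, their constants deteriorate with $k$, and we make no claim about generic plants. We leave open whether a single plant satisfying assumptions 1) and 2), with $V(\Delta)$ of full row rank in 2), can require more than every power of $\log(1/\epsilon)$.

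## Appendix

*Proof of Lemma 2:* For $j=1$ there are two gaps of length $\pi$, and (a)–(c) are immediate. Assume (a)–(c) for $j$. Let $I$ be a gap of $\Sigma_j$, on which $\sigma_j=\omega\in\{\pm1\}$.

Subtracting the constant $\omega$ does not change the conjugate function. So, for $\theta\in I$,

$$\tilde\sigma_j(\theta)=-\frac\omega\pi\int_{\{\sigma_j=-\omega\}}\cot\frac{\theta-t}2\,dt,\qquad
\tilde\sigma_j'(\theta)=\frac\omega{2\pi}\int_{\{\sigma_j=-\omega\}}\frac{dt}{\sin^2((\theta-t)/2)}.$$

The domain of integration is at distance at least $\rho_j(\theta)$ from $\theta$. Hence $|\tilde\sigma_j'|\lesssim1/\rho_j$. By (a), that domain contains an arc of length $\gtrsim\rho_j(\theta)$ starting at the nearer endpoint of $I$. This gives the reverse inequality. Thus $\psi_j$ is smooth and strictly monotone on $I$, with

$$|\psi_j'|\asymp1/\rho_j.\tag{19}$$

The integral of $1/\rho_j$ diverges at both ends of $I$, so $\psi_j$ maps $I$ onto $\mathbb R$. The zeros of $\cos\psi_j$ therefore cut $I$ into a doubly infinite chain of intervals $G$, accumulating only at its ends. These intervals are the gaps of $\Sigma_{j+1}$ in $I$, and $\sigma_{j+1}$ alternates along the chain.

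The function $\psi_j$ changes by $\pi$ across each $G$. By (19),

$$\int_G\frac{d\theta}{\rho_j}\asymp1.\tag{20}$$

Since $\rho_j$ is 1-Lipschitz, $\ln\rho_j$ varies by $O(1)$ on $G$. It follows that $\rho_j\asymp|G|$ on the closure of $G$. Adjacent intervals thus have comparable lengths, which proves (a) for $j+1$.

On $G$ we have $|\psi_j'|\asymp1/|G|$. Hence

$$|\cos\psi_j|\asymp\frac{\rho_{j+1}}{|G|}\asymp\frac{\rho_{j+1}}{\rho_j}.$$

Together with (3), this proves (b) for $j+1$.

For suitable $c,C>0$, the intervals $G\subset I$ with $|G|\ge t$ lie in $\{\rho_j\ge ct\}$, and their closures cover $I\cap\{\rho_j\ge Ct\}$. Also,

$$\int_{I\cap\{\rho_j\ge s\}}\frac{d\theta}{\rho_j}=2\ln_+\frac{|I|}{2s}.$$

By (20), for small $t$ the number of these intervals is $\lesssim\log(1/t)$. It is zero if $|I|<t$, and it is $\gtrsim\log(1/t)$ if $|I|\ge\sqrt t$. Summing over $I$ gives

$$N_j(\sqrt t)\log(1/t)\lesssim N_{j+1}(t)\lesssim N_j(t)\log(1/t).$$

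This proves (c) for $j+1$ and completes the induction.

Finally, $\Sigma_j$ has measure zero. Summing over its gaps gives, for every nonnegative measurable $g$,

$$\int g(\rho_j)\,d\theta=2\int_0^{\pi/2}g(s)N_j(2s)\,ds.$$

Taking $g(s)=s^{-1/2}$ and $g(s)=1/(t+s)$, and using (c), proves (d). ■
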